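# Sharp Size Exponents for Direct and Projection Based Functional Multi-layer Perceptrons

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Functional Multi-Layer Perceptron (FMLP) can store its weight functions as numerical networks (direct approach) or as truncated expansions on a fixed base (projection based approach). We determine, up to logarithmic factors, how many parameters each approach needs. The targets are ReLU FMLP of fixed depth, arbitrary width and $\ell^1$ bounded weights, whose weight functions are $\ell^1$ bounded combinations of logistic or ReLU neurons on a $d$ dimensional ball. The error $\epsilon$ is uniform on the unit ball of $L^2$, and the approximating networks have fixed depth and polynomially bounded coefficients. The direct approach attains the metric entropy of the target class. Its size is $\epsilon^{-\gamma}$, where the explicit exponent $\gamma$ tends with $d$ to 3 for one hidden layer, and to 4 for every larger depth. With four extra layers, the best base reaches the same exponent exactly when $d=1$ for logistic neurons, and exactly when $d\le3$ (one hidden layer) or $d\le4$ (several) for ReLU neurons. Beyond these dimensions its exponent is proportional to $d$.

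## 1 Introduction

A spectrum, an image or a field measured in space and time is naturally described by a function $g$ of $d$ real variables. An FMLP [16] processes such an object through neurons of the form $T(b+\int wg\,d\mu)$. Each weight $w$ is a function, and it must be stored with finitely many numbers.

In the direct approach of [16], $w$ can be a small numerical MLP. Conan-Guez and Rossi [4] use a truncated base instead, and prove universal approximation on compact sets. They report no loss of performance in low dimension. They expect the direct approach to need fewer parameters when $d$ grows, and they leave open how to choose between the two.

We answer this question for uniform approximation of norm bounded FMLP. Let $\alpha$ be the rate of linear approximation of the elementary weight functions, which we call atoms. It is $1/(2d)$ for logistic atoms and $3/(2d)$ for ReLU atoms. Put $\beta=1/(\alpha+1/2)$. For ReLU FMLP, under the conventions of subsection 3.1, the smallest size that gives precision $\epsilon$ is $\epsilon^{-\gamma}$ up to logarithms, with the following exponents (Theorem 4).

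| Hidden layers of the target | Direct, same depth | Projection, four extra layers | Projection, same depth |
|---|---|---|---|
| $1$ | $\max(2,\ \beta+\frac1{\alpha+1})$ | $\max(2,\ \frac1\alpha)$ | $\max(2,\ \beta+\frac1\alpha)$ |
| $L\ge2$ | $2+\beta$ | $\max(2+\beta,\ \frac1\alpha)$ | not studied |

The exponents of the direct approach are also those of the metric entropy, so no encoding of the targets does better. Their limits as $d\to\infty$, namely 3 and 4, are upper bounds for every bounded set of atoms and every Lipschitz activation. If the activation also has a Lipschitz derivative, the exponent 2 suffices at every fixed depth (Theorem 1).

The closest earlier results concern a single weight function. Barron [2] separated linear from nonlinear approximation, and Siegel and Xu [17] found the sharp exponents $1/\alpha$ and $\beta$. Monte Carlo rates for networks with infinite dimensional inputs appear in [9,12,18,21]. They bound the number of neurons, whereas we also count the cost of the weight functions. For vector inputs, E and Wojtowytsch [6] sample a deep network layer by layer, and entropy bounds through Rademacher complexity are given in [3,15]. In our setting, layer by layer sampling gives the size $\epsilon^{-2L-2}$ (Lemma 1). To our knowledge, the exponents in the table are new.

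We borrow several tools. Multilevel sampling comes from [7], and from [19] for nested expectations. Layerwise estimators and medians are used to encode networks in [5]. Sparsification by discrepancy goes back at least to [13], and we use the Gram–Schmidt walk [1] together with maximal volumes [8]. Fourier analysis on the discrete cube gives lower bounds for sums of ridge functions in [11].

Sections 2 and 3 describe the targets and the two representations. Section 4 proves the bounds for an abstract set of atoms. Section 5 applies them to MLP weight functions.

## 2 Functional MLP

### 2.1 Functional Neurons and Dictionaries

We assume that $E=L^2(\mu)$ is separable and infinite dimensional. We denote by $B$ its closed unit ball and by $\Pi_V$ the orthogonal projection on a subspace $V$. For a functional $F$, we put $\|F\|_\infty=\sup_{g\in B}|F(g)|$. The activation $T$ is 1-Lipschitz with $|T(0)|\le1$, and $T_b(u)=T(b+u)-T(b)$. The ReLU activation is $T(u)=u_+$.

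A *dictionary* is a nonempty symmetric set $D\subset B$, whose elements are the *atoms*. Let $\mathcal W$ be its closed convex hull, and let $\|g\|_D=\sup_{\phi\in D}|\langle\phi,g\rangle|$. We use three hypotheses, with constants $\alpha\ge0$, $K\ge1$ and $\kappa>0$.

- **(A1)** For each $n\ge1$, some subspace of dimension at most $n$ is within distance $Kn^{-\alpha}$ of every atom.
- **(A2)** There are $\chi_1,\chi_2,\ldots\in\mathcal W$ such that $\|\sum_j y_jj^\alpha\chi_j\|^2\ge\kappa^2\sum_jy_j^2$ for every finite sequence $y$.
- **(A3)** For $0<t\le1$, $D$ is covered by $(K/t)^K$ balls of radius $t$.

Every dictionary satisfies (A1) with $\alpha=0$ and $K=1$. We call $D$ *regular of order* $\alpha>0$ when all three hypotheses hold. We set

$$\beta=\frac1{\alpha+1/2},\qquad \gamma_1=\max\Big(2,\ \beta+\frac1{\alpha+1}\Big),\qquad\gamma_L=2+\beta\quad(L\ge2).$$

Note that $\beta\le2$ and $2-2\alpha\beta=\beta$.

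### 2.2 Norm Bounded Functional MLP

The target classes are the following sets of functionals on $B$:

$$\mathcal F_0=\{\langle w,\cdot\rangle: w\in\mathcal W\},\qquad
\mathcal F_L=\Big\{\sum_{i=1}^ka_i\,T_{b_i}\circ f_i:\ k\ge1,\ \sum_i|a_i|\le1,\ |b_i|\le1,\ f_i\in\mathcal F_{L-1}\Big\}.$$

They are convex and symmetric, and their elements vanish at $0$. For ReLU we have $\mathcal F_L\subset\mathcal F_{L+1}$, because $T_1(u)=u$ on $[-1,1]$.

Drawing $i$ with probability $|a_i|$, we write $F=\mathbb E[\sigma T_b\circ f]$. Here $\sigma$ is the sign of $a_i$, and $\sigma=0$ with the remaining probability. Repeating the draw down to the first layer gives a law $\pi_F$ on $\mathcal W$. It is a point mass for $L=0$, and $\pi_F=\mathbb E\,\pi_f$ otherwise. By induction,

$$|F(g)-F(g')|\le\int|\langle w,g-g'\rangle|\,d\pi_F(w)\le\|g-g'\|_D.\tag{1}$$

## 3 Practical Implementation

### 3.1 Two Representations

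The first hidden layer of an FMLP consists of functional neurons. Each later neuron is connected to some neurons of the preceding layer, and the output is affine.

- In a *direct* FMLP, each weight function is a linear combination of atoms. Its *length* is the number of terms.
- In a *projection based* FMLP, a Hilbertian base $(\psi_j)$ is fixed and each weight function is $\sum_{j\le p}c_j\psi_j$. Its *length* is $p$, zero coefficients included.

Lengths may differ between neurons. The *size* is the number of neurons, plus the number of connections, plus the sum of the lengths. For the atoms of section 5, this is the number of real parameters up to a factor $O(d)$. The *coefficients* are the connection weights, the thresholds and the coefficients of the weight functions.

Let $P^{\rm dir}_{L,\ell}(\epsilon)$ be the least $P$ such that every $F\in\mathcal F_L$ is within $\epsilon$ of a direct FMLP of size at most $P$, with at most $\ell$ hidden layers and coefficients bounded by $\epsilon^{-2}$. We define $P^{\rm proj}_{L,\ell}(\epsilon)$ in the same way, with the best base. This base may depend on $\epsilon$ but not on $F$. Any larger fixed power of $1/\epsilon$ as coefficient bound gives the same results.

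In [4] the input is first projected on a second base, which amounts to replacing each $\psi_j$ by its projection. Our lower bounds cover this model, since they only use that the $\psi_j$ are fixed elements of $B$.

Throughout, $\epsilon$ is small and $\Lambda=\log(1/\epsilon)$. The constants $c,C>0$ depend only on $L$, $\ell$, the constants in the hypotheses used, and the Lipschitz constant of $T'$ when it is assumed finite. We write $X\lesssim Y$ for $X\le C\Lambda^CY$, and $X\approx Y$ when both $X\lesssim Y$ and $Y\lesssim X$. In upper bounds it suffices to obtain an error $\lesssim\epsilon$, since $\epsilon$ can then be divided by a power of $\Lambda$. Covering numbers are denoted by $N$.

### 3.2 Reduction to a Finite Dictionary

All our random networks take finitely many values. Let $\|X\|_{\rm sg}=\inf\{c:\mathbb Ee^{X^2/c^2}\le2\}$. The centred mean of $k$ independent copies of $X$ has norm at most $Ck^{-1/2}\|X\|_{\rm sg}$. The maximum of $M$ variables of norm at most 1 has expectation at most $C\sqrt{\log 2M}$. We also use three results from [10], where the $\xi_i$ are independent random signs.

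- *Symmetrization and contraction.* For i.i.d. random functionals, $\mathbb E\|\sum(Z_i-\mathbb EZ_i)\|_\infty\le2\mathbb E\|\sum\xi_iZ_i\|_\infty$. If the $\varphi_i$ are 1-Lipschitz and vanish at 0, then $\mathbb E\|\sum\xi_i\varphi_i\circ f_i\|_\infty\le2\mathbb E\|\sum\xi_if_i\|_\infty$.
- *Dudley's bound.* If a process $Z$ on $G$ vanishes at some point and $\|Z(g)-Z(g')\|_{\rm sg}\le\delta(g,g')$ for a pseudometric $\delta$, then $\mathbb E\sup_G|Z|\le C\int_0^\infty\sqrt{\log N(G,\delta,t)}\,dt$.
- *Dual Sudakov inequality.* If $u_1,\ldots,u_M$ have norm at most $\rho$, then $\log N(B,\max_i|\langle u_i,\cdot\rangle|,t)\le C\rho^2t^{-2}\log2M$.

**Lemma 1.** *Every $F\in\mathcal F_L$ is within $C\epsilon$ of an element of the class $\mathcal F_L$ built on a subset of $D$ with at most $C\epsilon^{-2L-2}$ atoms.*

*Proof.* For $f_1,\ldots,f_k\in\mathcal F_L$ we have $\mathbb E\|\sum\xi_if_i\|_\infty\le2^L\sqrt k$. This is clear for $L=0$. The induction step follows from the representation of subsection 2.2, Jensen's inequality and contraction.

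By symmetrization, $F$ is therefore within $2^{L+1}/\sqrt k$ of a mean of $k$ terms $\sigma T_b\circ f$. Take $k=\lceil\epsilon^{-2}\rceil$ and repeat the argument for each $f$. Finally replace each weight function by a mean of $k$ atoms, which is possible with error $2/\sqrt k$ by sampling. The errors of the $L+1$ stages add up. ∎

The smaller dictionary still satisfies (A1). In upper bounds we may thus assume that $D$ is finite, with $\log|D|\le C\Lambda$.

**Lemma 2.** *If $D$ is finite and satisfies (A1), then $\log N(B,\|\cdot\|_D,t)\le Ct^{-\beta}\log(2|D|/t)$ for $0<t\le1$.*

*Proof.* Let $V$ be given by (A1) for $n=\lceil t^{-\beta}\rceil$. Then $\|g\|_D\le\|\Pi_Vg\|+\max_\phi|\langle\phi-\Pi_V\phi,g\rangle|$. The first seminorm contributes at most $n\log(C/t)$ to the entropy. By the dual Sudakov inequality, the second contributes at most $Cn^{-2\alpha}t^{-2}\log(2|D|)$, and $n^{-2\alpha}t^{-2}\le t^{-\beta}$. ∎

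### 3.3 Approximation of the Weight Functions

With $s$ atoms, a weight function can be approximated in norm at the rate $s^{-1/2-\alpha}$. A random choice of the atoms gains a further factor $s^{-1/2}$ on each given input.

We use the theorem of [1] in the following form. Given vectors $u_j$ of Euclidean norm at most 1 and numbers $p_j\in[0,1]$, there are random $\zeta_j\in\{0,1\}$ such that $Y=\sum_j(\zeta_j-p_j)u_j$ satisfies $\mathbb Ee^{\langle\theta,Y\rangle}\le e^{C\|\theta\|^2}$ for all $\theta$, with $C$ absolute. In particular $\mathbb EY=0$.

**Lemma 3.** *Let $D$ be finite and satisfy (A1), and let $s\ge1$ be an integer. There is a subspace $V_s$ of dimension at most $s$ with the following property. For each $w\in\mathcal W$ there is a random combination $\hat w$ of at most $3s$ atoms, with coefficients bounded by 3, such that for all $g\in E$*

$$\|\langle\hat w-w,g\rangle\|_{\rm sg}\le Cs^{-1-\alpha}\|g\|,\qquad|\langle\hat w,g\rangle|\le2\|g\|_D+3\|\Pi_{V_s}g\|.$$

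*Proof.* Let $v_n$ be the largest volume of a parallelepiped spanned by $n$ atoms, with $v_0=1$. Consider $s$ atoms, with singular values $\lambda_1\ge\cdots\ge\lambda_s$. We have $\lambda_1\le\sqrt s$, and (A1) gives $\sum_{j>q}\lambda_j^2\le sK^2q^{-2\alpha}$ for $q\ge1$. Hence $\lambda_j\le C\sqrt s\,j^{-\alpha-1/2}$. Taking the product yields $v_s\le\rho^s$ with $\rho=Cs^{-\alpha}$.

It follows that $v_n>0$ and $v_{n+1}\le\rho v_n$ for some $n<s$. Let $V_s$ be spanned by $n$ atoms of volume $v_n$. Every atom $\phi$ is within $\rho$ of $V_s$. Moreover, the coordinates of $\Pi_{V_s}\phi$ on these $n$ atoms are at most 1 in absolute value, since otherwise an exchange would increase the volume. Put $Q=I-\Pi_{V_s}$.

Write $w=\sum_j a_j\phi_j$ with $a_j\ge0$ and $\sum_j a_j=1$. By repeating atoms we may assume $sa_j\le1$. Apply [1] to $u_j=(Q\phi_j/\rho,1)/\sqrt2$ and $p_j=sa_j$. The last coordinate gives $\mathbb E\sum\zeta_j=s$. We condition on the event $\sum\zeta_j\le2s$. Its probability is at least $1/2$, so the norms $\|\cdot\|_{\rm sg}$ grow by at most a constant factor. Set

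$$w'=\frac1s\sum_j\zeta_j\phi_j\in2\mathcal W,\qquad\hat w=w'+\Pi_{V_s}(w-w').$$

Then $\hat w-w=s^{-1}\sum_j(\zeta_j-p_j)Q\phi_j$, which gives the first bound. The other claims follow from $w-w'\in3\mathcal W$. ∎

### 3.4 Approximation by Projection

Assume (A1) with $\alpha>0$. List bases of the subspaces of (A1) for $n=1,2,4,\ldots$, insert after each of them one term of a dense sequence, and orthonormalize. We obtain a Hilbertian base $(\psi_j)$ whose truncations $\Pi_p$ satisfy

$$\|w-\Pi_pw\|\le Cp^{-\alpha}\qquad(w\in\mathcal W).\tag{2}$$

All our projection based constructions use this base. A given target needs only a few long expansions on it.

**Lemma 4.** *For each $F\in\mathcal F_L$ there is an orthonormal family $(e_i)$, and there are subspaces $U_\tau$ ($0<\tau\le1$) spanned by subfamilies and growing as $\tau$ decreases, such that*

$$\dim U_\tau\le C\tau^{-\beta},\qquad\sup_{g\in B}\Big(\int\langle w-\Pi_{U_\tau}w,g\rangle^2d\pi_F\Big)^{1/2}\le C\tau\log(2/\tau).\tag{3}$$

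*The vectors $e_i\in U_\epsilon$ have total length $\lesssim\epsilon^{-\max(2,1/\alpha)}$ on the base $(\psi_j)$.*

*Proof.* Let $E_j$ be spanned by the $\psi_i$ with $2^j\le i<2^{j+1}$. By (2), the operator $M_j=\int\Pi_{E_j}w\otimes\Pi_{E_j}w\,d\pi_F$ on $E_j$ has trace at most $C4^{-j\alpha}$. Take for $(e_i)$ the union of orthonormal eigenbases of the $M_j$. Let $U_\tau$ be spanned by the $e_i$ with eigenvalue above $\tau^2$.

The block $E_j$ contains at most $\min(2^j,C4^{-j\alpha}\tau^{-2})$ of these vectors. Splitting the sum over $j$ at $2^j=\tau^{-\beta}$ gives the dimension bound. By Minkowski's inequality, the second quantity in (3) is at most $\sum_j\min(\tau,C2^{-j\alpha})$.

For $\tau=\epsilon$, only blocks with $2^j\le C\epsilon^{-1/\alpha}$ contribute. The total length is at most $C\epsilon^{-2}\sum2^{j(1-2\alpha)}$, summed over these blocks. ∎

## 4 Theoretical Results

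### 4.1 Direct Approach

Our networks have many neurons with short weight functions and few neurons with long ones. The first lemma applies to both representations.

**Lemma 5.** *Let $\alpha>0$ and $\nu>0$. Suppose that for each $l\ge0$, every $w\in\mathcal W$ has a random approximation $w_l$ of length at most $C2^l$ such that*

$$\|\langle w_l-w,g\rangle\|_{\rm sg}\le C2^{-\nu l}\|g\|,\qquad|\langle w_l,g\rangle|\le|g|_l .$$

*Here $|\cdot|_l$ is a seminorm, independent of $w$, with $\log N(B,|\cdot|_l,t)\le Ct^{-\beta}\log\frac1{\epsilon t}$ for $t\le2^{-\nu l}$. Then every $F\in\mathcal F_1$ is approximated with error $\lesssim\epsilon$ by a one hidden layer FMLP of size $\lesssim\epsilon^{-\max(2,\beta+1/\nu)}$.*

*Proof.* Put $\tau_l=2^{-\nu l}$, and let $J$ be the first index with $\tau_J\le\epsilon$. Write $F=\mathbb E[\sigma T_b(\langle w,\cdot\rangle)]$. With $w_{-1}=0$ and $|\cdot|_{-1}=0$, let

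$$\Delta_l=\sigma\big[T_b(\langle w_l,\cdot\rangle)-T_b(\langle w_{l-1},\cdot\rangle)\big].$$

The sum $\sum_{l\le J}\mathbb E\Delta_l$ telescopes and is within $C\epsilon$ of $F$. Replace each $\mathbb E\Delta_l$ by the mean of $k_l=\lceil\epsilon^{-2}\tau_l^{2-\beta}\rceil$ independent copies, and call $Z_l$ the error. Then $Z_l(0)=0$, and for $g,g'\in B$

$$\|Z_l(g)-Z_l(g')\|_{\rm sg}\le Ck_l^{-1/2}\min\big(\tau_l,\ |g-g'|_l+|g-g'|_{l-1}\big).$$

As $\beta<2$, Dudley's bound gives $\mathbb E\|Z_l\|_\infty\lesssim k_l^{-1/2}\tau_l^{1-\beta/2}\le\epsilon$. Some realization therefore has total error $\lesssim\epsilon$. Its size is at most

$$C\sum_{l\le J}k_l2^l\le C\epsilon^{-2}\sum_{l\le J}\tau_l^{\,2-\beta-1/\nu}\lesssim\epsilon^{-\max(2,\beta+1/\nu)}.\qquad∎$$

For deep targets we nest the construction. Suppose that each $w\in\mathcal W$ has approximations $w^{(l)}$ of length at most $C2^l$. For $F=\langle w,\cdot\rangle$, put $F^{(j)}=\langle w^{(j)},\cdot\rangle$. For $F=\mathbb E[\sigma T_b\circ f]$, put $f^{(-1)}=0$ and

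$$F^{(j)}=\sum_{l=0}^j\frac1{2^{j-l}}\sum_{i=1}^{2^{j-l}}\Delta_{l,i},\qquad\Delta_l=\sigma\big[T_b\circ f^{(l)}-T_b\circ f^{(l-1)}\big].\tag{4}$$

The $\Delta_{l,i}$ are mutually independent, and each is a copy of $\Delta_l$.

**Lemma 6.** *Let $F\in\mathcal F_L$, $0\le j\le J$ and $g,g'\in B$. Put $R=F^{(j)}-F$ and $A=C(J+1)^L$. The network $F^{(j)}$ has $L$ hidden layers and size at most $A2^j$.*

*(a) Let $w^{(l)}$ be the mean of $2^l$ independent atoms with expectation $w$. Then $F^{(j)}$ is $A$-Lipschitz for $\|\cdot\|_D$, and $\|R(g)\|_{\rm sg}\le A2^{-j/2}$.*

*(b) If moreover $T'$ is Lipschitz, then $\|R(g)-R(g')\|_{\rm sg}\le A2^{-j/2}\|g-g'\|_D$.*

*(c) Let instead $w^{(l)}\in B$ be a deterministic function of $w$. Then $F^{(j)}$ is $A$-Lipschitz for $\|\cdot\|$, and $\mathbb ER(g)^2\le A2^{-j}m_F(g)$, where*

$$m_F(g)=1+\sum_{l\le J}2^l\int\langle w^{(l)}-w,g\rangle^2d\pi_F.$$

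*Proof.* We argue by induction on $L$. For $L=0$, (a) and (b) concern means of bounded variables, and (c) is immediate. The bounds on the size and the Lipschitz constants follow from (4).

Put $r_l=f^{(l)}-f$ and $S_l=T_b\circ f^{(l)}-T_b\circ f$. Then $|S_l|\le|r_l|$ and $\Delta_l=\sigma(S_l-S_{l-1})$. Moreover

$$R=\mathbb E[\sigma S_j]+\sum_{l=0}^j\frac1{2^{j-l}}\sum_i(\Delta_{l,i}-\mathbb E\Delta_l).\tag{5}$$

Given $f$, the induction hypothesis applies to $r_l$. By (1), the same bounds hold for $r_{-1}=-f$.

In case (a) we get $\|\Delta_l(g)\|_{\rm sg}\le C(J+1)^{L-1}2^{-l/2}$. So each of the $j+2$ terms of (5) has norm at most $C(J+1)^{L-1}2^{-j/2}$.

In case (b) we apply the same argument to increments, using (1), (a) and

$$|S_l(g)-S_l(g')|\le|r_l(g)-r_l(g')|+{\rm Lip}(T')\,|r_l(g')|\,|f(g)-f(g')|.$$

In case (c) we have $\mathbb E\,m_f(g)=m_F(g)$. Hence $\mathbb ES_l(g)^2\le C(J+1)^{L-1}2^{-l}m_F(g)$, and we add the squared bias and the variances in (5). ∎

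**Theorem 1.** *Assume (A1) with $\alpha\ge0$, and let $L\ge1$. Every $F\in\mathcal F_L$ is within $\epsilon$ of a direct FMLP with $L$ hidden layers, coefficients bounded by $C$, and size $\lesssim\epsilon^{-\gamma_L}$. If $T'$ is Lipschitz, a size $\lesssim\epsilon^{-2}$ suffices. If $L=1$, then $C\epsilon^{-2}$ neurons with $C/\epsilon$ atoms each suffice for every dictionary, with $C$ absolute.*

*Proof.* By Lemma 1 we assume that $D$ is finite and $\log|D|\le C\Lambda$.

*Last claim.* Use Lemma 3 with $\alpha=0$ and $s=\lceil1/\epsilon\rceil$. The functional $\mathbb E[\sigma T_b(\langle\hat w,\cdot\rangle)]$ is within $C/s$ of $F$, and $\|\hat w\|\le5$. By symmetrization and contraction, it is within $20/\sqrt k$ of a mean of $k$ such terms. Take $k=\lceil\epsilon^{-2}\rceil$. This also settles the case $L=1$, $\alpha=0$.

*Case $L=1$, $\alpha>0$.* Apply Lemma 5 with $\nu=1+\alpha$, taking $w_l$ from Lemma 3 with $s=2^l$. The seminorm is $|g|_l=2\|g\|_D+3\|\Pi_{V_s}g\|$. It satisfies the entropy condition by Lemma 2, because $\dim V_s\le2^l\le t^{-\beta}$ when $t\le2^{-\nu l}$.

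*Case $L\ge2$.* By Lemma 2, $B$ has an $\epsilon$-net $G\ni0$ for $\|\cdot\|_D$ with $\log|G|\lesssim\epsilon^{-\beta}$. Take $2^J$ of order $\epsilon^{-2-\beta}$. Lemma 6(a) gives

$$\mathbb E\max_G|F^{(J)}-F|\lesssim2^{-J/2}\epsilon^{-\beta/2}\le C\epsilon.$$

The Lipschitz bounds extend the estimate from $G$ to $B$.

*Smooth activation.* Take $2^J$ of order $\epsilon^{-2}$, with the same net. Lemma 6(b) and Dudley's bound give

$$\mathbb E\max_G|F^{(J)}-F|\lesssim2^{-J/2}\int_0^2\max(t,\epsilon)^{-\beta/2}dt\lesssim\epsilon,$$

and we conclude in the same way.

In all these networks the connection weights are at most 1. The constants $T(b)$ cancel at every level except $l=0$, so the thresholds are bounded. ∎

### 4.2 Projection Based Approach

Here $T$ is ReLU. A few extra layers can compute an approximate median, and this turns a pointwise estimate into a uniform one.

**Lemma 7.** *Let $U$ be a subspace of dimension $q\ge1$, and let $G:B\cap U\to[-2,2]$ be 2-Lipschitz. Let $\hat G$ be a random FMLP of fixed depth, with weight functions in $U$, size at most $S$ and Lipschitz constant $\lesssim1$. Assume that $\mathbb E(\hat G(g)-G(g))^2\lesssim\epsilon^2$ uniformly on $B\cap U$. Then an FMLP with three more hidden layers, weight functions in $U$ and size $\lesssim q(S+1/\epsilon)$ approximates $G$ on $B\cap U$ with error $\lesssim\epsilon$.*

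*Proof.* Take an $\epsilon$-net of $B\cap U$ with at most $(3/\epsilon)^q$ points, and $M=\lceil Cq\Lambda\rceil$ independent copies $G_i$ of $\hat G$. By the inequalities of Chebyshev and Hoeffding, the following holds with positive probability: at each point of the net, at least $2M/3$ copies have error $\lesssim\epsilon$. By the Lipschitz bounds, at every $g\in B\cap U$ at least $2M/3$ copies are then within some $\eta\lesssim\epsilon$ of $G(g)$.

Let $r(u)=T(u)-T(u-1)$, and put

$$H=-2+\epsilon\sum_{j=0}^{\lceil4/\epsilon\rceil}r\Big(\frac3M\sum_{i=1}^Mr\Big(\frac{T(G_i+2)}\epsilon-j\Big)-1\Big).$$

The term of index $j$ lies in $[0,1]$. It equals 1 if $\epsilon(j+1)\le G(g)+2-\eta$, and 0 if $\epsilon j\ge G(g)+2+\eta$. Thus $|H(g)-G(g)|\le\eta+\epsilon$. The formula uses three new layers and size $O(M(S+1/\epsilon))$. ∎

**Theorem 2.** *Let $T$ be ReLU, assume (A1) with $\alpha>0$, and let $L\ge1$. Then*

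$$P^{\rm proj}_{1,1}(\epsilon)\lesssim\epsilon^{-\max(2,\beta+1/\alpha)},\qquad P^{\rm proj}_{L,L+4}(\epsilon)\lesssim\epsilon^{-\max(\gamma_L,1/\alpha)}.$$

*Proof.* For the first bound, reduce to a finite dictionary. Apply Lemma 5 with $\nu=\alpha$, $w_l=\Pi_{2^l}w$ and $|g|_l=\|\Pi_{2^l}g\|_D$. Its hypotheses follow from (2) and Lemma 2.

For the second bound we use Lemma 4, and put $U=U_\epsilon$. The first layer computes $T(1+\langle e_i,g\rangle)=1+\langle e_i,g\rangle$ for the $e_i\in U$. Its size is $\lesssim\epsilon^{-\max(2,1/\alpha)}$. A functional neuron whose weight combines $n$ of these $e_i$ can then be replaced by a numerical neuron with $n$ connections. By (1) and (3), $|F(g)-F(\Pi_Ug)|\lesssim\epsilon$ on $B$. It remains to approximate $F$ on $B\cap U$ with $L+3$ hidden layers, lengths being counted on the family $(e_i)$.

Let $\tau_l=\max(2^{-l/2},\epsilon)$, and let $J$ be the first index with $\tau_J=\epsilon$. Put $U^l=U_{\tau_l}$, $U^{-1}=\{0\}$ and $w^{(l)}=\Pi_{U^l}w$. The length of $w^{(l)}$ is at most $C\tau_l^{-\beta}\le C2^l$.

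*Case $L\ge2$.* By (3), $m_F(g)\lesssim1$. So by Lemma 6(c), $F^{(J)}$ satisfies the hypotheses of Lemma 7 with $S\lesssim\epsilon^{-2}$. We obtain the size $\lesssim\epsilon^{-2-\beta}$.

*Case $L=1$.* We have $F(\Pi_Ug)=\sum_{l\le J}G_l(g)$, where $G_l(g)=F(\Pi_{U^l}g)-F(\Pi_{U^{l-1}}g)$ depends only on $\Pi_{U^l}g$. Moreover $G_l$ is the expectation of

$$\sigma\big[T_b(\langle w^{(l)},\cdot\rangle)-T_b(\langle w^{(l-1)},\cdot\rangle)\big],$$

whose second moment is $\lesssim\tau_l^2$ by (3). Apply Lemma 7 on $U^l$ to the mean of $\lceil\tau_l^2/\epsilon^2\rceil$ copies. The size for level $l$ is

$$\lesssim\tau_l^{-\beta}\big(\epsilon^{-2}\tau_l^{2-\beta}+\epsilon^{-1}\big)\le2\epsilon^{-\max(2,2\beta)}.$$

Finally $\max(2,2\beta)\le\max(2,1/\alpha)$, and there are $O(\Lambda)$ levels.

In both cases the coefficients are $\lesssim1/\epsilon$, since $\sqrt{\dim U}\le C/\epsilon$. They are therefore at most $\epsilon^{-2}$. ∎

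### 4.3 Lower Bounds

Assume (A2), and put $X_j=\langle\chi_j,\cdot\rangle\in\mathcal F_0$. For $z\in\mathbb R^n$, let $g_z$ be the element of ${\rm span}(\chi_1,\ldots,\chi_n)$ such that $X_j(g_z)=z_j$ for $j\le n$. It is linear in $z$. By (A2) and the Cauchy–Schwarz inequality,

$$\|g_z\|^2\le\kappa^{-2}\sum_{j\le n}j^{2\alpha}z_j^2.\tag{6}$$

The idea of the next proof is that one more ReLU layer can compare the values of many independent subnetworks with free coordinates of the input.

**Theorem 3.** *Let $T$ be ReLU, assume (A2) with $\alpha>0$, and let $L\ge1$. Then $\log N(\mathcal F_L,\|\cdot\|_\infty,\epsilon)\gtrsim\epsilon^{-\gamma_L}$.*

*Proof.* Let $\theta=17\epsilon$. We say that a class *shatters $s$ points on $n$ coordinates* if there are $z^1,\ldots,z^s\in\mathbb R^n$ with two properties. First, $\sum_jj^{2\alpha}(z^t_j)^2\le\kappa^2/2$ for each $t$. Second, for each $\omega\in\{-1,1\}^s$, some $f$ in the class satisfies $f(g)=\theta\omega_t$ whenever $g\in B$ and $(X_j(g))_{j\le n}=z^t$.

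*Step 1.* The class $\mathcal F_0$ shatters $s=\lfloor c\theta^{-1/(\alpha+1)}\rfloor$ points on $s$ coordinates. Take for $z^t$ the $t$-th unit vector multiplied by $s\theta$, and take $f=s^{-1}\sum_t\omega_tX_t$.

*Step 2.* The class $\mathcal F_1$ shatters $s\gtrsim\theta^{-2}$ points on $n\le C\Lambda$ coordinates. To see this, let $\eta=\kappa n^{-\alpha-1/2}/2$ and use the points $\eta\zeta$ with $\zeta\in\{0,1\}^n\setminus\{0\}$. Let $h$ be any sign pattern on these $\zeta$, extended by $h(0)=0$. Write $\zeta(S)=\sum_{j\in S}\zeta_j$. The Walsh expansion of $h$ is

$$h(\zeta)=\sum_{S\subset\{1,\ldots,n\}}\hat h(S)\big((-1)^{\zeta(S)}-1\big),\qquad\sum_S|\hat h(S)|\le2^{n/2}.$$

For integers $0\le u\le n$ we have

$$(-1)^u-1=-2T(u)+4\sum_{i=1}^{n-1}(-1)^{i+1}T(u-i).$$

At the point $\eta\zeta$ we also have $T(\zeta(S)-i)=\frac n\eta\,T_{-\eta i/n}\big(\frac1n\sum_{j\in S}X_j\big)$. So $\theta h$ is realized in $\mathcal F_1$ as soon as $4n^22^{n/2}\theta\le\eta$. The largest such $n$ proves the claim. In particular $\log N(\mathcal F_1,\|\cdot\|_\infty,\epsilon)\gtrsim\epsilon^{-2}$.

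*Step 3.* Let $k=\lfloor c\theta^{-\beta}\rfloor$, with $c$ such that $(2k)^{2\alpha}k\theta^2\le\kappa^2/2$. Suppose that $\mathcal F_{L-1}$ shatters $s$ points on $n\le k$ coordinates. For $W\in\{-1,1\}^{k\times s}$, let $f_i\in\mathcal F_{L-1}$ realize the $i$-th row of $W$, and put

$$F_W=\frac1{4k}\sum_{i=1}^k|X_{n+i}-f_i|.$$

With $h_i=(X_{n+i}-f_i)/2\in\mathcal F_{L-1}$, this equals $\frac1{2k}\sum_i(T\circ h_i+T\circ(-h_i))$. Hence $F_W\in\mathcal F_L$.

Fix a column $t$. By (6), some $g\in B$ has first coordinates $z^t$ and $X_{n+i}(g)=\theta W_{it}$ for $i\le k$. Then $F_W(g)=0$, while for any $W'$

$$F_{W'}(g)=\frac\theta{2k}\,\#\{i:W'_{it}\ne W_{it}\}.$$

By the Gilbert–Varshamov bound, there are at least $e^{ks/8}$ matrices that differ pairwise in at least $ks/4$ entries. Any two of them differ in at least $k/4$ entries of some column, so $\|F_W-F_{W'}\|_\infty\ge\theta/8>2\epsilon$. Thus $\log N(\mathcal F_L,\|\cdot\|_\infty,\epsilon)\ge ks/8$.

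For small $\epsilon$, the condition $n\le k$ holds in Steps 1 and 2. Step 1 gives the exponent $\beta+1/(\alpha+1)$ for $L=1$. Step 2 gives the exponent $\beta+2$ for $L\ge2$. ∎

Truncated bases meet two further obstacles.

**Lemma 8.** *Let $T$ be ReLU, assume (A2) with $\alpha>0$, and let $L\ge1$. Then $P^{\rm proj}_{L,\ell}(\epsilon)\ge c\epsilon^{-1/\alpha}$ and $P^{\rm proj}_{1,1}(\epsilon)\ge c\epsilon^{-\beta-1/\alpha}$, even if the coefficients are unbounded.*

*Proof.* Let $V$ have dimension at most $p$. The $z\in\mathbb R^{2p}$ with $g_z\perp V$ form a subspace of dimension at least $p$. Its projector has a diagonal entry at least $1/2$, so it contains a unit vector with a coordinate at least $1/\sqrt2$. By (6),

$$\text{there are }\chi\in\mathcal W\text{ and }g\in B\cap V^\perp\text{ with }\langle\chi,g\rangle\ge cp^{-\alpha}.\tag{7}$$

Take $V={\rm span}(\psi_1,\ldots,\psi_p)$. An FMLP of size at most $p$ has the same value at $g$ and at $0$. Since $\langle\chi,\cdot\rangle\in\mathcal F_L$, the first bound follows.

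For the second bound, let $\theta=33\epsilon$, $k=\lfloor c\theta^{-\beta}\rfloor$ and $p=\lfloor c\theta^{-1/\alpha}\rfloor\ge k$, with $c$ small. By (6), $\|g_{\theta y}\|\le1/2$ for all $y\in[-1,1]^k$. By (7), there are $\chi\in\mathcal W$ and $g_*$ with $\|g_*\|\le1/2$ and $\langle\chi,g_*\rangle=\theta$, such that $g_*$ is orthogonal to $\psi_1,\ldots,\psi_p,\chi_1,\ldots,\chi_k$. Consider

$$F(g)=\frac1{2k}\sum_{i=1}^k\Big[T\Big(\frac{\langle\chi_i-\chi,g\rangle}2\Big)+T\Big(\frac{\langle-\chi_i-\chi,g\rangle}2\Big)\Big],$$

which belongs to $\mathcal F_1$. Let $H$ have one hidden layer, with at most $k/2-1$ weight functions of length above $p$.

Requiring $g_{\theta y}$ to be orthogonal to these weight functions and to $\chi$ imposes at most $k/2$ linear constraints on $y$. An extreme point of the corresponding section of the cube has at least $k/2$ coordinates equal to $\pm1$. Put $g=g_{\theta y}$ for such a point. Long weight functions are orthogonal to $g$ and short ones to $g_*$, so

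$$H(g+g_*)-H(g)-H(g_*)+H(0)=0.$$

But $F(g+g_*)=F(g_*)=F(0)=0$, while $F(g)=\frac\theta{4k}\sum_i|y_i|\ge\theta/8$. Therefore $\|H-F\|_\infty\ge\theta/32>\epsilon$. An approximation within $\epsilon$ must thus have size at least $(k/2-1)p$. ∎

### 4.4 Sharp Exponents

**Theorem 4.** *Let $T$ be ReLU, let $D$ be regular of order $\alpha>0$, and fix $L\ge1$ and $\ell$. Then*

$$\begin{aligned}
P^{\rm dir}_{L,\ell}(\epsilon)&\approx\log N(\mathcal F_L,\|\cdot\|_\infty,\epsilon)\approx\epsilon^{-\gamma_L}&&(\ell\ge L),\\
P^{\rm proj}_{L,\ell}(\epsilon)&\approx\epsilon^{-\max(\gamma_L,\,1/\alpha)}&&(\ell\ge L+4),\\
P^{\rm proj}_{1,1}(\epsilon)&\approx\epsilon^{-\max(2,\,\beta+1/\alpha)}.
\end{aligned}$$

*Proof.* Consider the FMLP of size at most $P$, with at most $\ell$ hidden layers and coefficients bounded by $\epsilon^{-2}$, either direct or on a given base. There are at most $(2P)^{CP}$ architectures. Moving each coefficient and each atom by at most $t\le1$ changes the output on $B$ by at most $t(P/\epsilon)^C$, by induction on the layers. With (A3), these networks are therefore covered by $\exp(CP\log(P/\epsilon))$ balls of radius $\epsilon$.

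Consequently $\log N(\mathcal F_L,\|\cdot\|_\infty,2\epsilon)\le CP\log(P/\epsilon)$ for $P=P^{\rm dir}_{L,\ell}(\epsilon)$, and also for $P=P^{\rm proj}_{L,\ell}(\epsilon)$. With Theorems 1 and 3, this gives the first line. It also gives $P^{\rm proj}_{L,\ell}(\epsilon)\gtrsim\epsilon^{-\gamma_L}$. The other two lines follow from Theorem 2 and Lemma 8. ∎

Since $\gamma_1\le\max(2,2\beta)\le\max(2,1/\alpha)$, the second exponent equals $\max(2,1/\alpha)$ when $L=1$.

## 5 Application to MLP Weight Functions

Let $\mu$ be a probability on the unit ball $\Omega$ of $\mathbb R^d$, with a density bounded above and below by positive constants. In this section constants may depend on $d$ and $\mu$. The logistic and ReLU dictionaries are

$$D_0=\big\{\pm(1+e^{-\omega\cdot x-b})^{-1}:\omega\in\mathbb R^d,\ b\in\mathbb R\big\},\qquad D_1=\big\{\pm\tfrac12(\omega\cdot x-b)_+:|\omega|=1,\ |b|\le1\big\}.$$

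The widths of such dictionaries are known [17]. We need the nested form (A2), which we obtain from nearly orthogonal ridge functions, in the spirit of [17].

**Proposition 1.** *For $r=0,1$, the dictionary $D_r$ is regular of order $\alpha=(2r+1)/(2d)$.*

*Proof.* *(A1).* Use piecewise polynomials of degree $r$ on cubes of side $h$. This space has dimension $O(h^{-d})$. A hyperplane meets $O(h^{1-d})$ cubes, so the error is $O(h^{3/2})$ for a ReLU atom and $O(h^{1/2})$ for the indicator of a half-space. A nonconstant logistic atom is, up to sign, a mixture of such indicators.

*(A3).* The dictionary $D_1$ has a Lipschitz parametrization by a bounded finite dimensional set. The dictionary $D_0$ is the union of two bounded VC-subgraph classes, so it has polynomial covering numbers [20, Theorem 2.6.7].

*(A2).* Let $\Psi$ be the Meyer wavelet [14]. It is a real Schwartz function with orthonormal integer translates, and $\hat\Psi$ is supported in $2\pi/3\le|v|\le8\pi/3$. Fix a large $A$. Let $R$ run over the powers of 8 above a large $R_0\ge A$. For each $R$, let $\omega$ run over a maximal set of unit vectors with $|\omega\pm\omega'|\ge A/R$, and let $m$ run over the integers with $|m|\le R/4$. Put

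$$\varphi_{R,\omega,m}(x)=R^{1/2}\Psi(R\,\omega\cdot x-m).$$

Taylor's formula of order $r$ at $\omega\cdot x=-1$, with integral remainder, shows that $cR^{-r-1/2}\varphi_{R,\omega,m}\in\mathcal W$. For $r=0$ we use here that indicators of half-spaces are limits of logistic atoms.

Each scale carries a number of functions of order $R^d$. Enumerate them as $\varphi_j$ by increasing scale. Then $\chi_j=cj^{-\alpha}\varphi_j$ belongs to $\mathcal W$. It remains to prove that $\|\sum y_j\varphi_j\|^2\ge c|y|^2$.

Let $\varpi$ be a smooth radial function, positive inside $\Omega$ and zero outside. It suffices to prove the bound in $L^2(\varpi\,dx)$. Group the sum as $\sum_\nu f_\nu(\omega\cdot x)$ with $\nu=(R,\omega)$. Then $\int_{\mathbb R}f_\nu^2=|y_\nu|^2$, where $y_\nu$ is the corresponding block of $y$.

We first bound the diagonal terms. By the Cauchy–Schwarz inequality,

$$\int_{|u|>1/2}f_\nu^2\le|y_\nu|^2\,R\int_{|v|>R/4}\Psi^2\le|y_\nu|^2/2$$

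when $R_0$ is large. The marginal of $\varpi$ is bounded below on $[-1/2,1/2]$. So the diagonal terms sum to at least $c_0|y|^2$, with $c_0$ independent of $A$.

The cross term of $\nu\ne\nu'$ is

$$\frac1{4\pi^2}\iint\hat f_\nu(v)\,\overline{\hat f_{\nu'}(v')}\ \hat\varpi(v'\omega'-v\omega)\,dv\,dv'.$$

The sets $\Gamma_\nu=\{v\omega:2\pi R/3\le|v|\le8\pi R/3\}$ are at mutual distance at least $A$, and each lies on a line. Their union therefore has length at most 2 in any ball of radius 1. Since $|\hat\varpi(\xi)|\le C(1+|\xi|)^{-d-1}$, for every $\xi\in\Gamma_\nu$ the integral of $|\hat\varpi(\xi'-\xi)|$ along the other sets is at most $C/A$. Schur's test and Plancherel's identity bound the sum of the cross terms by $C|y|^2/A$. We conclude by taking $A$ large. ∎

**Corollary 1.** *Let $T$ be ReLU and fix $\ell\ge L+4$. Then $P^{\rm proj}_{L,\ell}$ and $P^{\rm dir}_{L,\ell}$ have the same exponent exactly in the following cases:*

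- *for $D_0$, when $d=1$;*
- *for $D_1$, when $L=1$ and $d\le3$, or when $L\ge2$ and $d\le4$.*

*In all other cases the exponent of $P^{\rm proj}_{L,\ell}$ is $2d/(2r+1)$. The exponents 3 (for $L=1$) and 4 (for $L\ge2$) given by Theorem 1 for arbitrary dictionaries cannot be lowered.*

*Proof.* By Theorem 4, the exponents agree exactly when $1/\alpha\le\gamma_L$. We substitute $\alpha=(2r+1)/(2d)$ in this inequality. As $d\to\infty$, $\gamma_1$ tends to 3 and $\gamma_L$ tends to 4 for $L\ge2$. ∎

For ReLU atoms the exponents, rounded to two decimals, are as follows.

| $d$ | 1 | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|---|
| $L=1$, direct | 2 | 2 | 2 | 2 | 2.02 | 2.41 |
| $L=1$, projection, one hidden layer | 2 | 2.13 | 3 | 3.81 | 4.58 | 8.21 |
| $L=1$, projection, extra layers | 2 | 2 | 2 | 2.67 | 3.33 | 6.67 |
| $L\ge2$, direct | 2.5 | 2.8 | 3 | 3.14 | 3.25 | 3.54 |
| $L\ge2$, projection, extra layers | 2.5 | 2.8 | 3 | 3.14 | 3.33 | 6.67 |

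## 6 Conclusion

For the norm bounded ReLU targets studied here, the direct approach is optimal up to logarithms among all encodings. Its exponent stays below 3 for one hidden layer and below 4 at every fixed depth, whatever the dimension of the domain. A truncated base with a few extra layers is equally good below an explicit critical dimension, and is worse by a power of $1/\epsilon$ above it. This gives a precise form to the expectation of [4].

These results concern worst case approximation with exact integrals. They do not address training or sampled inputs. The powers of the logarithms remain open, as does the cost of projection for deep targets when no extra layer is allowed.

## References

1. Nikhil Bansal, Daniel Dadush, Shashwat Garg, and Shachar Lovett. The Gram–Schmidt walk: a cure for the Banaszczyk blues. In *STOC 2018*, pages 587–597, 2018.
2. Andrew R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Information Theory*, 39(3):930–945, 1993.
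3. Andrew R. Barron and Jason M. Klusowski. Complexity, statistical risk, and metric entropy of deep nets using total path variation. arXiv:1902.00800, 2019.
4. Brieuc Conan-Guez and Fabrice Rossi. Multi-layer perceptrons for functional data analysis: a projection based approach. In *ICANN 2002*, LNCS 2415, pages 667–672, 2002.
5. Amit Daniely and Elad Granot. Generalization bounds for neural networks via approximate description length. In *NeurIPS 2019*.
6. Weinan E and Stephan Wojtowytsch. On the Banach spaces associated with multi-layer ReLU networks. arXiv:2007.15623, 2020.
7. Michael B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 56(3):607–617, 2008.
8. Sergei A. Goreinov and Eugene E. Tyrtyshnikov. The maximal-volume concept in approximation by low-rank matrices. *Contemporary Mathematics*, 280:47–51, 2001.
9. Yury Korolev. Two-layer neural networks with values in a Banach space. *SIAM J. Mathematical Analysis*, 54(6), 2022.
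10. Michel Ledoux and Michel Talagrand. *Probability in Banach Spaces*. Springer, 1991.
11. Yi Li, Ruosong Wang, and David P. Woodruff. Tight bounds for the subspace sketch problem with applications. *SIAM J. Computing*, 50(4), 2021.
12. Rui Liu and Jie Shen. Uniform approximation for operator learning on compact sets. arXiv:2610.11709, 2026.
13. Jiří Matoušek. Improved upper bounds for approximation by zonotopes. *Acta Mathematica*, 177:55–73, 1996.
14. Yves Meyer. *Wavelets and Operators*. Cambridge University Press, 1992.
15. Julia Nakhleh and Robert D. Nowak. Deep neural variation spaces: a unifying perspective on depth and complexity. arXiv:2607.05546, 2026.
16. Fabrice Rossi, Brieuc Conan-Guez, and François Fleuret. Functional data analysis with multi layer perceptrons. In *IJCNN 2002*, volume 3, pages 2843–2848, 2002.
17. Jonathan W. Siegel and Jinchao Xu. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. *Foundations of Computational Mathematics*, 24:481–537, 2024.
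18. Sho Sonoda, Luca Galimberti, Yuanchao Xu, Isao Ishikawa, and Masahiro Ikeda. Constructive universal approximation by infinite-dimensional neural networks via Gaussian-weighted ridgelet transform. arXiv:2610.24293, 2026.
19. Yasa Syed and Guanyang Wang. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. In *ICML 2023*.
20. Aad W. van der Vaart and Jon A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
21. Yahong Yang and Yang Xiang. Approximation of functionals by neural network without curse of dimensionality. arXiv:2205.14421, 2022.
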